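# Side Information Pays in Full: Slice Recovery at the Linear Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer records $n$ types of interaction between $m$ customers and $m$ products, all governed by $r$ shared latent features. Farias and Li suggested that about $r/n$ purchases per customer should then be enough to learn preferences. Later work found a computational barrier: on hard instances, efficient algorithms gain only a factor $\sqrt n$ from side information. We show that these instances are exceptional and that the linear trade-off is efficiently attainable. Let $D$ bound a customer's expected number of interactions, summed over all types. Under a controllability condition that survives in almost every tensor, and is restored by small random perturbations, an algorithm running in time linear in $m$ has normalized error $\tilde O(r/D)$. For fixed rank, a message passing refinement has asymptotic error arbitrarily close to $2r/D$ at every constant $D$, and no estimator improves the constant 2. Neither bound contains an incoherence parameter, a noise balance term or a polynomial factor in the eigengap. At bounded rank, the required strength of the condition is optimal up to logarithms for low-degree algorithms.

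**Keywords:** personalization; side information; tensor recovery; multilayer networks; sparse data; smoothed analysis; message passing

## 1. Introduction

Suppose a retailer wants to know how likely each customer is to buy each product. Fitting $r$ latent features takes about $r$ purchases per customer, and a typical customer supplies fewer than one. The retailer also sees searches, clicks and page views, and must decide how much of the shortfall these can cover.

Farias and Li (2019) modeled the $n$ interaction types as slices $M^k=US^kV^\top$ of a tensor. The features $U,V$ are shared, and the cores $S^k$ are unknown. Their lower bound leaves room for a linear trade-off, in which $r/n$ purchases per customer suffice, so that a hundred types of data could support a model of rank one hundred. Their algorithm, however, is not shown to achieve this on sparse data.

### 1.1. The Square-Root Barrier

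Subsequent work suggested that the linear trade-off is out of reach. Spectral methods need order $1/\sqrt n$ interactions per customer per type (Lei and Lin 2023). Lei, Zhang and Zhu (2024) showed that, under the low-degree conjecture, this is essentially necessary already at rank two. To pool the slices one must know how to weight them, and to learn the weights one must know the features.

Interaction data offer a way out of this circle. Counts are nonnegative, so the all-ones vector always correlates with the feature spaces. Customers also far outnumber interaction types, so even a very faint correlation is enough to estimate the weights accurately. The weights then produce better features. We show that this process does not stall until the error has reached the statistical limit.

### 1.2. Our Approach and Contributions

We introduce the *visibility* $\theta$ of a tensor, which measures how well its features can be reached from the all-ones vector.

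**The Linear Rate in Finite Samples:** Once $\theta\gtrsim\sqrt{n/m}$ and $m\gtrsim r^2n$, up to logarithms, we obtain error $\tilde O(r/D)$ (Theorem 1). Visibility enters the error only through $\log(1/\theta)$. There is a corresponding guarantee for each slice. Almost every tensor is visible, and a small random perturbation of any tensor makes it quantitatively so (Proposition 1).

**The Exact Constant:** For fixed $r$, a second algorithm has asymptotic error arbitrarily close to $2r/D$ at every constant $D$ (Theorem 2). This is the leading number of parameters, $2mr$, divided by the sample budget $mD$. It holds even when some features are too weak to be recovered. The constant 2 is optimal (Proposition 2).

**Where the Barrier Survives:** If $D\ll\sqrt n$ and $D\theta\ll\sqrt{n/m}$, low-degree algorithms fail (Proposition 3). At bounded rank and depth, this matches the condition of Theorem 1 up to logarithms.

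### 1.3. Related Work

**Computational Limits:** Square-root thresholds appear in tensor completion (Barak and Moitra 2016, Montanari and Sun 2018) and in tensor denoising (Zhang and Xia 2018). Agterberg (2026) studies the statistical and computational limits of common subspace estimation. The lower bounds in this literature concern worst cases over a class, and are consistent with our results.

**Escaping the Barrier:** Summing the slices works when they are all assortative (Paul and Chen 2020). Richard and Montanari (2014) observed that weak outside information helps in tensor PCA. The closest work is Yu and Xi (2022), who complete a cubic tensor from $m^{1+\kappa}$ entries, for any $\kappa>0$. They require weight vectors whose correlation with every latent factor is bounded away from zero, and they note that the all-ones vector sometimes qualifies. We learn the weights from the data, reach features indirectly, and let the initial correlation vanish polynomially. We also obtain the optimal dependence on $r$.

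**Methodology:** Our first algorithm is a debiased form of higher-order orthogonal iteration (De Lathauwer et al. 2000). The second is linearized belief propagation on a labeled graph (Heimlicher et al. 2012, Krzakala et al. 2013). Matrix-valued overlap recursions are familiar from approximate message passing with known parameters (Rossetti and Reeves 2023). Visibility is a version of controllability (Kalman 1960), and Proposition 1(b) is a smoothed analysis in the sense of Spielman and Teng (2004). The inequality that produces the constant $2r/D$ (Lemma 1) is, to our knowledge, new.

## 2. Model and Problem

We observe independent counts
$$X^k_{ij}\sim\mathrm{Poisson}(\rho F^k_{ij}),\qquad i,j\in[m],\quad k\in[n].$$
Here $\rho\le1$ is known, and $F$ is an unknown deterministic tensor with entries in $[0,1]$. It has slice rank $r$ in the sense of Farias and Li:
$$F^k=US^kV^\top,\qquad U^\top U=V^\top V=mI_r .$$
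We write $u_i,v_j\in\mathbb R^r$ for the rows of $U,V$, and set
$$D=\rho mn,\qquad \mathrm{Risk}(\hat F)=\frac1{m^2n}\sum_{k}\mathsf E\|\hat F^k-F^k\|_F^2 .$$
A customer has at most $D/n$ expected interactions of each type. The risk is the mean squared error for $M=\rho F$, divided by $\rho^2$.

Poisson counts can be split into independent *batches* by assigning events at random. The Bernoulli model with the same means is within total variation distance $\sum(\rho F^k_{ij})^2\le D^2/n$. Our guarantees therefore transfer to it, with additive error $o(1)$, throughout the regime $D=o(\sqrt n)$.

Below, $C$ denotes a universal constant, $\|\cdot\|$ the operator norm, and $\preceq$ the semidefinite order.

### 2.1. Visibility

Let $\bar u=U^\top\mathbf 1/m$ and $\bar v=V^\top\mathbf 1/m$, and define
$$\Phi(Q)=\frac1n\sum_kS^kQS^{k\top},\qquad \Psi(P)=\frac1n\sum_kS^{k\top}PS^k .$$
Because the entries of $F$ lie in $[0,1]$,
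$$\|S^kv_j\|\le1,\quad \|S^{k\top}u_i\|\le 1,\quad \Phi(I)\preceq I,\quad\Psi(I)\preceq I. \tag{1}$$
Also $\|\bar u\|,\|\bar v\|\le1$.

**Definition 1.** *Set $\Gamma_0=\Gamma_0'=0$ and*
$$\Gamma_{l+1}=\Phi(\bar v\bar v^\top+\Gamma'_l),\qquad\Gamma'_{l+1}=\Psi(\bar u\bar u^\top+\Gamma_l).$$
*The visibility at depth $L$ is $\theta_L=\min\{\lambda_{\min}(\Gamma_L),\lambda_{\min}(\Gamma_L')\}$.*

The depth-one quantity has a direct meaning. Form the $m\times n$ matrix of each customer's average rate in each type, and divide it by $\sqrt{mn}$. Then $\lambda_{\min}(\Gamma_1)$ is the square of its $r$-th singular value. At larger depths, features are revealed through other features.

**Proposition 1.** *Let the mean entry $\bar F$ be positive, and keep $U,V$ fixed.*

*(a) For every $n\ge1$ and Lebesgue-almost every choice of cores, $\theta_{2r-1}>0$.*

*(b) Let $n\ge2r+2$, and add independent $N(0,\sigma^2)$ variables to the entries of the cores. With probability at least $1-\kappa$, the resulting tensor has $\theta_1\ge\kappa\sigma^2\bar F^2/(4r)$.*

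The proof is in Appendix A. Our guarantees apply to a perturbed tensor whenever its entries remain in $[0,1]$.

As an example, take $F^k_{ij}=\frac12+\frac14a_ib_jw_k$ with balanced sign vectors $a,b,w$. This is a bipartite form of the hard instance of Lei, Zhang and Zhu, and $\theta_L=0$ for all $L$. If $a$ and $b$ instead have a small mean $\gamma$, then $\theta_1$ is of order $\gamma^2$.

## 3. Lower Bounds and Incumbent Approaches

The first bound applies to all estimators, whatever their running time.

**Proposition 2.** *For every $r$ and $\epsilon>0$ there are $\theta>0$ and $D_0$ such that, for each fixed $D\ge D_0$ and any $n=n(m)$,*
$$\liminf_{m\to\infty}\ \inf_{\hat F}\ \sup_{F:\ \theta_{2r-1}\ge\theta}\mathrm{Risk}(\hat F)\ \ge\ (2-\epsilon)\frac rD .$$

The second shows how much visibility a low-degree algorithm needs.

**Proposition 3.** *Let $a_i,b_j,w_k$ be independent uniform signs, let $0\le\gamma\le1/16$, and set*
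$$F^k_{ij}=\tfrac12+\tfrac14a_ib_jw_k+\gamma(a_i+b_j)w_k .$$
*This tensor has slice rank at most two. If $n\to\infty$ and $\gamma\sqrt m\to\infty$, then $\theta_1/\gamma^2\to1$ in probability. Let*
$$\zeta=D/\sqrt n+D\gamma^2\sqrt{m/n}.$$
*If $\ell\ge1$ and $\ell^7\zeta\to0$, then every estimator whose entries are polynomials of degree at most $\ell$ in $X$ has average risk at least $1/16-o(1)$.*

Both are proved in Appendix E. Proposition 3 is an unconditional statement about polynomials. It is evidence, but not a proof, about all efficient algorithms.

### 3.1. Incumbent Approaches

The guarantee of Farias and Li scales with the inverse square of a learning rate $\gamma_M$. In our model $\gamma_M\le\rho^2$, so that guarantee does not give the linear trade-off on sparse data. Removing the bias from the spectral step (Montanari and Sun 2018, Lei and Lin 2023) gives guarantees once $D$ exceeds $\sqrt n$, up to logarithms and model-dependent factors. Our interest is in the whole range from $D\asymp r$ upward.

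## 4. Algorithms for Slice Recovery

Let
$$\delta=C_0\,r\sqrt{n\log^3m/m},$$
where $C_0$ is a large universal constant. A batch of *size* $D'$ has rate $D'/(mn)$ in place of $\rho$.

One **round** updates the customer features from the current product features $\hat V$, which satisfy $\hat V^\top\hat V=mI$. Initially $\hat V$ has no columns. The round uses three fresh batches $X_1,X_2,X_3$ of size $D'$.

**Stage 1: Probing.** Let $Z=[\mathbf 1,\hat V]/\sqrt2$, which has $q\le r+1$ columns. Obtain $\tilde Z$ by zeroing every row of norm greater than $R=q\sqrt{D'/\delta}$. Form the $m\times nq$ matrices
$$Y_s=\sqrt{n/D'}\,[X_s^1\tilde Z,\dots,X_s^n\tilde Z],\qquad s=1,2,3 .$$

**Stage 2: Learning Weights.** Let $\hat G=(Y_1^\top Y_2+Y_2^\top Y_1)/(2m)$. Let $W$ contain orthonormal eigenvectors for its $\min(r,nq)$ largest eigenvalues. Using two batches removes the bias from unequal noise variances.

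**Stage 3: Pooling.** Return a basis $\hat U$ of the column space of $Y_3W$, scaled so that $\hat U^\top\hat U=mI$.

Product features are updated in the same way from the transposed slices. In round $t$, both updates use the output of round $t-1$ and separate batches.

> **Algorithm 1: Iterated Slice Learning.** Input: $X,\rho,r,L,\theta$.
> 1. Set $T=4L+\lceil\log_2(1/\theta)\rceil$. Split half of the data into $6T$ batches of size $D'=D/(12T)$.
> 2. Run $T$ rounds. Let $\Pi_U,\Pi_V$ be the orthogonal projectors onto the final feature spaces.
> 3. With $X_0$ the other half of the data, output $\hat F^k=(2/\rho)\,\Pi_UX_0^k\Pi_V$, clipped entrywise to $[0,1]$.

Splitting the data costs a factor $T$. The second algorithm avoids this by reusing the data along non-backtracking paths. For positive semidefinite $J$, write
$$h(J)=I-(I+J)^{-1}.$$

> **Algorithm 2: Calibrated Message Passing.** Input: $X,\rho,r,L,\theta,\epsilon$.
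> 1. Split a fraction $\epsilon$ of the data into $6L+1$ batches of size $D'=\epsilon D/(6L+1)$. Run $L$ rounds.
> 2. From the last round, set $U^\circ=Y_3W(W^\top\hat GW)^{-1/2}$, and likewise $V^\circ$. (Output zero if either is undefined.) From the last small batch $X_0$, set $\hat S^k=\frac n{D'm}U^{\circ\top}X_0^kV^\circ$. Let $\hat\Phi,\hat\Psi$ be the corresponding maps.
> 3. Set $\alpha=D'/16$, $\lambda=\alpha(\min(\alpha,1)/3)^{L-1}\theta$, $\eta=\lambda/(2\lambda+1)$ and $D_1=(1-\epsilon)D$.
> 4. Treat each remaining event $e=(i,j,k)$ as an edge between $i$ and $j$. Initialize $\hat P_0=\hat Q_0=\eta I$, $x^0_{i\to e}=\eta u_i^\circ$ and $y^0_{j\to e}=\eta v_j^\circ$. For $T=\lceil\log(1/\eta)/\log(1+\epsilon)\rceil$ steps, update
> $$\hat P_{t+1}=h(D_1\hat\Phi(\hat Q_t)),\qquad x^{t+1}_{i\to e}=(I-\hat P_{t+1})\sum_{e'=(i,j,k)\ne e}\hat S^ky^t_{j\to e'} .$$
> Update $\hat Q$ and $y$ symmetrically, using $\hat\Psi$ and $\hat S^{k\top}$.
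> 5. In the last step, sum over all incident edges to obtain $x_i$ and $y_j$. Output $\hat F^k_{ij}=x_i^\top\hat S^ky_j$, clipped to $[0,1]$.

### 4.1. Practical Considerations

**Computation:** The only eigenproblems have dimension at most $n(r+1)$. With $N$ events and the output in factored form, Algorithm 1 takes $O(Nr^2+Tmn^2r^2)$ operations. Each message passing step takes $O((N+m)r^2+nr^3)$.

**Knowing $\theta$:** Only a lower bound is needed, and the number of iterations depends on it logarithmically.

## 5. Recovery Guarantees

To state a guarantee for one slice, let $\mu_k$ be the smallest $\mu\ge1$ such that
$$S^kS^{k\top}\preceq\mu\,\Phi(I)\quad\text{and}\quad S^{k\top}S^k\preceq\mu\,\Psi(I).$$
This is large only when slice $k$ depends on features that the other slices barely use.

**Theorem 1.** *Let $\theta_L\ge\theta$ with $\theta\in(0,1]$, and let $T=4L+\lceil\log_2(1/\theta)\rceil$. Suppose*
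$$m\ge Cr^2n\log^3m\qquad\text{and}\qquad D\theta\ge C\,3^L\,rT\sqrt{\frac{n\log^3m}m}. \tag{2}$$
*Then Algorithm 1 satisfies*
$$\mathrm{Risk}(\hat F)\le C\frac{rT}D,\qquad\frac1{m^2}\mathsf E\|\hat F^k-F^k\|_F^2\le C\mu_k\frac{rT}D\quad\text{for every }k .$$

**Theorem 2.** *Fix $r$, $L$, $\theta\in(0,1]$, $D>0$ and $\epsilon\in(0,1)$. Along any sequence of tensors with $\theta_L\ge\theta$, $m\to\infty$ and $n\log^3m/m\to0$, Algorithm 2 satisfies*
$$\limsup\ \mathrm{Risk}(\hat F)\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac{2r}D .$$

The proofs are in Appendices B–D. We draw four conclusions.

1. **The linear trade-off holds.** With $d=D/n$ interactions per customer per type, the error is $\tilde O(r/(nd))$. So $d$ of order $r/n$ suffices, up to the factor $T$ in Theorem 1 and with no such factor in Theorem 2.

2. **The barrier is fragile.** Theorem 1 is trivial when $D\le rT$. The second condition in (2) can therefore be replaced by $\theta\ge C3^L\sqrt{n\log^3m/m}$. At bounded rank, Proposition 1(b) shows that perturbations of size about $(n/m)^{1/4}$ suffice. An imbalance of that size suffices in the example of Section 2.1.

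3. **The remaining hard region is identified.** At bounded $r$ and $L$, condition (2) asks for $D\theta\gtrsim\sqrt{n/m}$, up to logarithms. Proposition 3 shows that low-degree algorithms need this whenever $D\ll\sqrt n$.

4. **The target slice may be far sparser than the rest.** Suppose a further slice $US^0V^\top$, with entries in $[0,1]$, is observed at its own rate $\rho_0$. Projecting it onto the learned spaces gives error at most $C\mu_0rT/D+r^2/(\rho_0m^2)$, by the same proof. A budget of order $r^2$ purchases in total then suffices.

## 6. Conclusion

The square-root barrier for learning with side information comes from tensors whose features are almost perfectly hidden from activity counts. When customers greatly outnumber interaction types, all other tensors admit efficient recovery at the linear rate. Our results are theoretical, and the constants in Theorem 1 are not optimized. Three questions remain open.

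1. **Growing rank:** Can the constant 2 be attained when $r$ grows polynomially with $m$? Theorem 2 keeps $r$ fixed.
2. **Many types:** What is the corresponding theory when $n$ is comparable to $m$?
3. **Uneven popularity:** Can $\rho$, which bounds the largest entry, be replaced by an average?

## A. Proof of Proposition 1

We have $\bar F=\bar u^\top(\frac1n\sum_kS^k)\bar v$, and each of the three factors has norm at most one. Hence $\|\bar u\|,\|\bar v\|\ge\bar F>0$.

(a) Write $S=S^1$. The range of $\Gamma_{2r-1}$ contains $S(S^\top S)^j\bar v$ for $0\le j<r$. The determinant of these vectors is a polynomial in $S$. It is not identically zero: in an orthonormal basis where $\bar v$ has no zero coordinate, take $S$ diagonal with distinct positive entries and use the Vandermonde determinant. The same argument applies to $\Gamma'_{2r-1}$.

(b) We have $\Gamma_1=AA^\top/n$ with $A=[S^1\bar v,\dots,S^n\bar v]$. After the perturbation, $A$ has independent Gaussian entries of variance $\sigma^2\|\bar v\|^2$.

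Let $d_i$ be the distance from row $i$ to the span of the other rows, so that $\operatorname{tr}(AA^\top)^{-1}=\sum_id_i^{-2}$. Given the other rows, $d_i^2/(\sigma^2\|\bar v\|^2)$ is a noncentral chi-square variable with $n-r+1$ degrees of freedom. It stochastically dominates the central one, so
$$\mathsf E\operatorname{tr}\Gamma_1^{-1}\le\frac{nr}{(n-r-1)\sigma^2\bar F^2}\le\frac{2r}{\sigma^2\bar F^2}.$$
The same bound holds for $\Gamma_1'$. Apply Markov's inequality to the sum of the two traces. ∎

## B. The Amplification Lemma

The map $h$ is operator monotone. It also satisfies
$$h(sJ)\succeq\min(1,s)\,h(J),\qquad h(J+sI)\preceq h(J)+sI\qquad(s\ge0).$$
Define
$$\mathcal E(P,Q)=\operatorname{tr}[(I-P)\Phi(I)]+\operatorname{tr}[(I-Q)\Psi(I)],$$
which is nonincreasing in both arguments.

**Lemma 1.** *Let $\Phi,\Psi$ come from arbitrary $r\times r$ cores. Let $D_*>0$, $\kappa>1$ and $\eta\in(0,1]$. Suppose $P_0,Q_0\succeq\eta I$ and*
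$$P_{t+1}\succeq h(\kappa D_*\Phi(Q_t)),\qquad Q_{t+1}\succeq h(\kappa D_*\Psi(P_t)).$$
*Then $\mathcal E(P_t,Q_t)\le2r/D_*$ whenever $\kappa^t\eta\ge1$.*

**Proof.** For $\tau>0$, Brouwer's theorem gives $0\preceq P,Q\preceq I$ with
$$P=h(D_*\Phi(Q)+\tau I),\qquad Q=h(D_*\Psi(P)+\tau I).$$
Both are positive definite, and $P^{-1}-I=(D_*\Phi(Q)+\tau I)^{-1}$. Therefore
$$\operatorname{tr}[(P^{-1}-I)\Phi(Q)]\le r/D_*,\qquad\operatorname{tr}[(Q^{-1}-I)\Psi(P)]\le r/D_* .$$

Let $(p_a,\phi_a)$ and $(q_b,\psi_b)$ be orthonormal eigensystems of $P$ and $Q$. Put $s_{ab}=\frac1n\sum_k(\phi_a^\top S^k\psi_b)^2$. Adding the two inequalities gives
$$\frac{2r}{D_*}\ge\sum_{a,b}s_{ab}\Big(\frac{q_b}{p_a}+\frac{p_a}{q_b}-p_a-q_b\Big)\ge\sum_{a,b}s_{ab}(2-p_a-q_b)=\mathcal E(P,Q).$$
Let $\tau\to0$ along a convergent subsequence. The limit $(P_*,Q_*)$ solves the equations with $\tau=0$ and has $\mathcal E(P_*,Q_*)\le2r/D_*$.

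Now put $\eta_t=\min(1,\kappa^t\eta)$. We claim that $P_t\succeq\eta_tP_*$ and $Q_t\succeq\eta_tQ_*$. This holds at $t=0$. If it holds at $t$, then
$$P_{t+1}\succeq h(\kappa\eta_tD_*\Phi(Q_*))\succeq\min(1,\kappa\eta_t)P_*=\eta_{t+1}P_*,$$
and likewise for $Q_{t+1}$. Monotonicity of $\mathcal E$ completes the proof. ∎

## C. Proof of Theorem 1

Let $\hat U_t,\hat V_t$ be the output of round $t$. Define the *overlaps*
$$P_t=U^\top\hat U_t\hat U_t^\top U/m^2,\qquad Q_t=V^\top\hat V_t\hat V_t^\top V/m^2 .$$
They lie between $0$ and $I$, and $P_0=Q_0=0$. Throughout this appendix, $\delta\le1$ and $\alpha=D'/16$. Each statement about customers has a mirror image for products.

We use two inequalities from Tropp (2012).

*Matrix Bernstein.* Let $N_e$ be independent Poisson variables with means $\nu_e$. Let $A_e$ be fixed matrices with dimensions at most $m$. With probability at least $1-m^{-12}$,
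$$\Big\|\sum_e(N_e-\nu_e)A_e\Big\|\le C\Big(\sqrt{\mathsf v\log m}+\max_e\|A_e\|\log m\Big),$$
where $\mathsf v=\max\{\|\sum\nu_eA_eA_e^\top\|,\|\sum\nu_eA_e^\top A_e\|\}$. This follows from the bounded case by approximating each Poisson variable with a binomial one.

*Matrix Chernoff.* Let $A_i$ be independent positive semidefinite $p\times p$ matrices with $\|A_i\|\le B$ and $\sum\mathsf EA_i\preceq mI$. Then $\|\sum A_i\|\le2m$ with probability at least $1-p(e/4)^{m/B}$.

### C.1. Step 1: One Round

**Lemma 2.** *Given the earlier rounds, with probability at least $1-m^{-8}$ there is $J_t\succeq0$ such that*
$$P_t\succeq h(J_t),\qquad J_t\succeq\alpha\,\Phi(\bar v\bar v^\top+Q_{t-1})-4\delta I .$$

**Proof.** We will repeatedly use
$$(A+B)(A+B)^\top\succeq\tfrac12AA^\top-BB^\top. \tag{3}$$

*The signal.* We have $\tilde Z^\top\tilde Z\preceq Z^\top Z\preceq mI$. Put $B=V^\top Z/m$ and $\tilde B=V^\top\tilde Z/m$, so that $BB^\top=\frac12(\bar v\bar v^\top+Q_{t-1})$. Then
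$$Y_s=UH+E_s,\qquad H=\sqrt{D'/n}\,[S^1\tilde B,\dots,S^n\tilde B],$$
where $E_s$ is centered and $HH^\top=D'\Phi(\tilde B\tilde B^\top)$. Let $z_j$ be the rows of $Z$. By (1),
$$\|S^k(B-\tilde B)\|\le\frac1m\sum_{j:\|z_j\|>R}\|z_j\|\le\frac qR=\sqrt{\delta/D'} .$$
By (3),
$$HH^\top\succeq4\alpha\,\Phi(\bar v\bar v^\top+Q_{t-1})-\delta I. \tag{4}$$

*The noise.* Let $p=nq$. The rows of $E_s$ are independent. Each has a block diagonal covariance matrix, whose $k$-th block is $\frac1m\sum_jF^k_{ij}\tilde z_j\tilde z_j^\top\preceq I$. A single event changes a row by a vector of norm at most
$$b=R\sqrt{n/D'}=q\sqrt{n/\delta}.$$
By the definition of $\delta$,
$$p\le b^2,\qquad\frac{b^2\log^3m}m\le\frac{4\delta}{C_0^2},\qquad\frac{(p+r)\log m}m\le\frac{3\delta^2}{C_0^2}. \tag{5}$$

Put $\Theta_s=U^\top E_s/m$. For $C_0$ large, we claim that with probability at least $1-m^{-8}$,
$$\|E_s\|^2\le2m,\qquad\|\Theta_s\|^2\le\delta,\qquad\|E_1^\top E_2\|\le\delta m. \tag{6}$$

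- Matrix Bernstein bounds every row norm of $E_s$ by $Cb\log m$. Apply matrix Chernoff to the outer products of the rows, truncated at that level. With (5), this gives the first bound.
- In $U^\top E_s$, one event contributes norm at most $b\sqrt m$, since $\|u_i\|^2\le m$. The variance parameter is at most $m(p+r)$. Matrix Bernstein and (5) give the second bound.
- Condition on $E_2$ satisfying the row bound and the first bound. In $E_1^\top E_2$, one event contributes norm at most $Cb^2\log m$. The variance parameter is at most $\max(\|E_2\|_F^2,\,p\|E_2\|^2)\le2mp$. Matrix Bernstein and (5) give the third bound.

*The weights.* For a unit vector $z$, (6) gives
$$\big|z^\top\hat Gz-\|Hz\|^2\big|\le2\sqrt\delta\,\|Hz\|+\delta\le\tfrac12\|Hz\|^2+3\delta. \tag{7}$$
Since $H$ has rank at most $r$, all eigenvalues of $\hat G$ after the $r$-th are at most $3\delta$. For a unit vector $z$ orthogonal to the columns of $W$, (7) then yields $\|Hz\|^2\le12\delta$. Thus $K=HW$ satisfies
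$$KK^\top\succeq HH^\top-12\delta I. \tag{8}$$

*The new features.* Write
$$Y_3W=U\tilde K+N,\qquad\tilde K=K+\Theta_3W .$$
Then $U^\top N=0$ and $N^\top N\preceq2mI$. For $\xi\in\mathbb R^r$,
$$\xi^\top(I-P_t)\xi=\min_z\frac{\|U\xi-Y_3Wz\|^2}m\le\min_z\big\{\|\xi-\tilde Kz\|^2+2\|z\|^2\big\}=\xi^\top\big(I+\tfrac12\tilde K\tilde K^\top\big)^{-1}\xi .$$
So $P_t\succeq h(J_t)$ with $J_t=\frac12\tilde K\tilde K^\top$. The lower bound on $J_t$ follows from (3), (4), (6) and (8). ∎

### C.2. Step 2: Reaching Every Feature

**Lemma 3.** *Suppose the conclusion of Lemma 2 holds in every round, on both sides. Let $c=\min(\alpha,1)/3$. Then in every round $t\ge L$,*
$$\alpha\,\Phi(\bar v\bar v^\top+Q_{t-1})\succeq(\alpha c^{L-1}\theta_L-6\delta)I .$$

**Proof.** Let $s=\min(1,1/\alpha)$, so that $s\alpha=3c\le1$. By (1), $\|\Phi(\bar v\bar v^\top+Q_{t-1})\|\le2$. The properties of $h$ give
$$P_t\succeq h(sJ_t)\succeq h\big(3c\,\Phi(\bar v\bar v^\top+Q_{t-1})\big)-4s\delta I\succeq c\,\Phi(\bar v\bar v^\top+Q_{t-1})-4s\delta I .$$

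We show by induction on $l$ that, for all $t\ge l$,
$$\Phi(\bar v\bar v^\top+Q_{t-1})\succeq c^{l-1}\Gamma_l-6s\delta I,$$
together with its mirror image. The case $l=1$ is immediate. Suppose it holds for $l$, and let $t\ge l+1$. Then
$$Q_{t-1}\succeq c^l\Gamma'_l-(6c+4)s\delta I\succeq c^l\Gamma_l'-6s\delta I .$$
Add $\bar v\bar v^\top\succeq c^l\bar v\bar v^\top$, apply $\Phi$, and use $\Phi(I)\preceq I$. This proves the case $l+1$. Finally, take $l=L$ and multiply by $\alpha$. ∎

### C.3. Final Steps

Here $\alpha=D/(192T)$. If $\alpha<1$, the theorem is trivial, because clipped estimates have error at most one. So assume $\alpha\ge1$. Then $c=1/3$, and (2) ensures that $\delta\le1$ and $\alpha3^{1-L}\theta\ge14\delta$.

Outside an event of probability $2Tm^{-8}\le CT/D$, Lemma 2 holds in every round. Lemma 3 then has two consequences.

First, $J_L\succeq(\alpha3^{1-L}\theta-10\delta)I\succeq\frac673^{-L}\theta I$. Hence
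$$P_L,Q_L\succeq\tfrac12\,3^{-L}\theta I .$$

Second, for $t\ge L$ we have $\alpha\Phi(\bar v\bar v^\top+Q_{t-1})\succeq8\delta I$. This absorbs the error term in Lemma 2, and so
$$P_t\succeq h\big(\tfrac\alpha2\Phi(Q_{t-1})\big).$$

Apply Lemma 1 starting from round $L$, with $\kappa=2$, $D_*=\alpha/4$ and $\eta=\frac123^{-L}\theta$. Since $2^{T-L}\eta\ge1$,
$$\mathcal E(P_T,Q_T)\le8r/\alpha=1536\,rT/D .$$

The final projection uses independent data. Before clipping, its squared bias on slice $k$ is
$$\frac{\|F^k-\Pi_UF^k\Pi_V\|_F^2}{m^2}\le\operatorname{tr}[(I-P_T)S^kS^{k\top}]+\operatorname{tr}[(I-Q_T)S^{k\top}S^k].$$
The right side averages to $\mathcal E(P_T,Q_T)$ over $k$. For each $k$, it is at most $\mu_k\mathcal E(P_T,Q_T)$. The variance is at most $2r^2/(\rho m^2)=2r^2n/(Dm)$, which is at most $C/D$ by (2). Clipping cannot increase the error. ∎

## D. Proof of Theorem 2

Here $\delta\to0$, while $D',\lambda,\eta$ and $T$ are constants. All $o(1)$ terms are in probability. Since the loss is at most one, events of vanishing probability can be ignored.

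### D.1. Step 1: Learning the Cores

Use the notation of Lemma 2 for round $L$. By Lemma 3, (4) and (8),
$$KK^\top\succeq(4\lambda-o(1))I .$$
In particular, $K$ is $r\times r$. Also $\|H\|^2\le D'$, so the first inequality in (7) gives
$$\Lambda:=W^\top\hat GW=K^\top K+o(1).$$
It follows that $\Lambda\succeq2\lambda I$ with probability tending to one, and that $\tilde K\Lambda^{-1/2}$ is within $o(1)$ of an orthogonal matrix.

Condition on the first $L$ rounds. Rotating $U$, $V$ and the cores does not change $F$. Since $U^\circ=(U\tilde K+N)\Lambda^{-1/2}$, we may therefore assume that
$$U^\top U^\circ/m=I+o(1),\qquad U^{\circ\top}U^\circ/m\preceq(2+1/\lambda)I=\eta^{-1}I, \tag{9}$$
and likewise for $V^\circ$.

The matrix $\hat S^k$ has mean $(U^{\circ\top}U/m)\,S^k\,(V^\top V^\circ/m)$. Its total variance is at most $r^2n/(\eta^2D'm)$, which tends to zero. Hence
$$\frac1n\sum_k\|\hat S^k-S^k\|_F^2=o(1). \tag{10}$$
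From now on, condition on all the small batches.

### D.2. Step 2: Passing to a Tree

Define a random tree whose nodes are labeled by customers and products. A node labeled by customer $i$ has, independently for each $(j,k)$, a Poisson number of children labeled $j$ along edges of type $k$. The mean of this number is $D_1F^k_{ij}/(mn)$. Product nodes branch symmetrically.

Choose $i,j$ uniformly at random, and grow two independent trees of depth $T$ from them. The expected number of children of a node is at most $D$. The expected number with any particular label is at most $D/m$. So, with probability $1-O(1/m)$, no label is repeated.

Exploring the observed graph breadth first couples the depth-$T$ neighborhoods of $i$ and $j$ with these trees, with the same probability. Under this coupling, $x_i$ and $y_j$ are the values of the message recursion at the two roots. Since the clipped loss is bounded, it suffices to bound the unclipped loss on independent trees.

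### D.3. Final Steps

Let $x^t(i)$ be the root value on a tree of depth $t$ with root label $i$. Define
$$A_t=\frac1m\sum_i\mathsf E[x^t(i)]\,u_i^\top,\qquad\Sigma_t=\frac1m\sum_i\mathsf E[x^t(i)x^t(i)^\top].$$
Define $A'_t,\Sigma'_t$ in the same way for products. We claim that for $t\le T$,
$$A_t=\hat P_t+o(1),\quad\Sigma_t\preceq\hat P_t+o(1)I,\quad A_t'=\hat Q_t+o(1),\quad\Sigma'_t\preceq\hat Q_t+o(1)I. \tag{11}$$

At $t=0$ this follows from (9). For the inductive step, write $P=\hat P_{t+1}$, and note that $(I-P)D_1\hat\Phi(\hat Q_t)=P$. The value $x^{t+1}(i)$ is a compound Poisson sum. Its mean is $A_{t+1}u_i$, where, by (10),
$$A_{t+1}=(I-P)\frac{D_1}n\sum_k\hat S^kA'_tS^{k\top}=P+o(1).$$
Because $F^k_{ij}\le1$, its covariance is at most $(I-P)D_1\hat\Phi(\Sigma'_t)(I-P)$. Therefore
$$\Sigma_{t+1}\preceq P^2+P(I-P)+o(1)I=P+o(1)I .$$
The product side is symmetric, which proves (11).

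The mean squared error on independent trees equals
$$\frac1n\sum_k\Big(\operatorname{tr}[\Sigma_T\hat S^k\Sigma'_T\hat S^{k\top}]-2\operatorname{tr}[\hat S^kA'_TS^{k\top}A_T^\top]+\|S^k\|_F^2\Big).$$
By (10) and (11), this is at most
$$\operatorname{tr}\hat\Phi(I)-\operatorname{tr}[\hat P_T\hat\Phi(\hat Q_T)]+o(1)\le\hat{\mathcal E}(\hat P_T,\hat Q_T)+o(1),$$
where $\hat{\mathcal E}$ is defined from the estimated cores. Apply Lemma 1 to those cores, with $\kappa=1+\epsilon$ and $D_*=D_1/(1+\epsilon)$. It gives $\hat{\mathcal E}(\hat P_T,\hat Q_T)\le2r(1+\epsilon)/D_1$, as required. ∎

## E. Proofs of the Lower Bounds

### E.1. Proof of Proposition 2

We use the van Trees method (Gill and Levit 1995). Fix a small $\epsilon'>0$. Draw $a_i,b_j\in\mathbb R^r$ independently from a density $\pi$ that is the square of a smooth function supported in a small ball around $e_1$. Let $\Sigma=\mathsf E[a_1a_1^\top]$, which is positive definite.

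Take identical slices $F^k_{ij}=a_i^\top Sb_j$, with $S$ close to $(1-\epsilon')e_1e_1^\top$, so that all entries lie in $[1-2\epsilon',1]$. Choose $S$ invertible, and such that $\Sigma^{1/2}S\Sigma^{1/2}$ avoids the null set in Proposition 1(a) for the mean vector $\Sigma^{-1/2}\mathsf Ea_1$. By the law of large numbers, $\theta_{2r-1}\ge\theta$ with probability tending to one, for some constant $\theta>0$. We may assume that estimates lie in $[0,1]$. It then suffices to bound the Bayes risk of the single entry $g=a_1^\top Sb_1$.

Consider the vector field
$$\phi(a_1,b_1)=\big(S^{-\top}\Sigma^{-1}b_1,\ S^{-1}\Sigma^{-1}a_1\big),$$
which has zero divergence. Let $\mathcal S$ be the derivative along $\phi$ of the logarithm of the joint density of the features and the data. For any estimator $\hat g$, integration by parts gives
$$\mathsf E[(\hat g-g)\mathcal S]=\mathsf E[\phi\cdot\nabla g]=2r .$$

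For $j\ne1$, we have $\phi\cdot\nabla F^k_{1j}=b_1^\top\Sigma^{-1}b_j$, whose second moment is $r$. The same holds for $F^k_{i1}$ with $i\ne1$. The Poisson information formula gives
$$\mathsf E\mathcal S^2\le\frac{2rD}{1-2\epsilon'}+C'(1+D/m),$$
where $C'$ depends only on $\pi$ and $S$. By Cauchy–Schwarz, $\mathsf E(\hat g-g)^2\ge4r^2/\mathsf E\mathcal S^2$. Choose $\epsilon'$ small and then $D_0$ large. ∎

### E.2. Proof of Proposition 3

The slice rank bound is immediate. The customer activity matrix has entries
$$\tfrac12+\gamma\bar b\,w_k+(\gamma+\bar b/4)\,a_iw_k,$$
where $\bar b=O_P(m^{-1/2})$ is the mean of the $b_j$. After normalization, its second singular value is $(1+o(1))\gamma$. The product side is the same. This proves the claim about $\theta_1$.

For the lower bound, we adapt the cumulant method of Schramm and Wein (2022). Index the entries by $e$, and let $\nu_e=\rho F_e\ge\rho/8$. For a polynomial $f$ of degree at most $\ell$, the function $\tilde f(\nu)=\mathsf E[f(X)\mid\nu]$ is also a polynomial of degree at most $\ell$. For $\mathbf e=(e_1,\dots,e_s)$, put $c_{\mathbf e}=\mathsf E\,\partial_{e_1}\cdots\partial_{e_s}\tilde f(\nu)$. Parseval's identity for Charlier polynomials and Jensen's inequality give
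$$\mathsf Ef^2\ge\sum_{s\le\ell}\frac{(\rho/8)^s}{s!}\sum_{\mathbf e}c_{\mathbf e}^2 .$$

Let $g=a_1b_1w_1$, and let $\kappa_{\mathbf e}$ be the joint cumulant of $g,\nu_{e_1},\dots,\nu_{e_s}$. The moment–cumulant formula gives $\mathsf E[gf]=\sum_s\frac1{s!}\sum_{\mathbf e}\kappa_{\mathbf e}c_{\mathbf e}$, and the term $s=0$ vanishes. By Cauchy–Schwarz,
$$\frac{(\mathsf E[gf])^2}{\mathsf Ef^2}\le\sum_{s=1}^{\ell}(8/\rho)^s\sum_{\mathbf e}\kappa_{\mathbf e}^2. \tag{12}$$

Expand each $\nu_e$ into its three nonconstant sign monomials. A joint cumulant of $g$ and $s$ such monomials has absolute value at most $(s+1)^{2s}$. It vanishes unless every sign occurs an even number of times.

Fix the monomial types, and choose $e_1,\dots,e_s$ uniformly at random. Consider a mode of size $m'$ that appears in $s'$ of the monomials. Each index other than 1 that occurs must occur at least twice. There are at most $(s+1)^{s'}$ patterns of coincidences, and each admits at most $(m')^{s'/2}$ assignments. The condition therefore has probability at most $((s+1)/\sqrt{m'})^{s'}$.

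Multiply over the three modes, and sum over the $3^s$ choices of types using Cauchy–Schwarz. Since $\rho m^2n=Dm$, the $s$-th term of (12) is at most
$$\Big[24(s+1)^7Dm\Big(\frac1{16\,m\sqrt n}+\frac{2\gamma^2}{\sqrt{mn}}\Big)\Big]^s\le\big[48(\ell+1)^7\zeta\big]^s .$$
The sum of these terms tends to zero.

Finally, we may assume $\mathsf Ef^2\le4$, since otherwise the error is at least one. Then $\mathsf E[g(F^1_{11}-f)]=\frac14-o(1)$, and so $\mathsf E(f-F^1_{11})^2\ge\frac1{16}-o(1)$. By symmetry, the same bound holds for every entry. ∎
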